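# On the information lost by small-block likelihoods at arbitrary sampling locations

Claude

*Autonomous unpublished manuscript*

**Summary.** A small-block likelihood treats groups of at most $B$ spatial observations as independent. We determine the worst-case Kullback–Leibler cost per observation of this approximation, for a stationary Gaussian field in $\mathbb R^d$ observed with Gaussian measurement error at an arbitrary finite set of sites. We construct one randomized partition from the sites alone. For every covariance function with a spectral density, its expected cost tends to 0 as $B\to\infty$, uniformly over all sets of sites. If a covariance function vanishes at infinity but has no spectral density, no choice of blocks has this property. For $d\ge2$, a fixed bound on the signal-to-noise ratio and isotropic covariance functions that remain valid in $\mathbb R^m$, the worst-case cost has exact order $1$, $B^{-1/(2d)}$, $B^{-1/d}\log B$ or $B^{-1/d}$, according as $m=d$, $m=d+1$, $m=d+2$ or $m\ge d+3$. The same partition attains all four orders. No mixing condition is required.

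*Keywords*: Area law; Block likelihood; Geostatistics; Irregular design; Kullback–Leibler divergence

## 1. Introduction

Evaluating a Gaussian likelihood at $N$ irregular sites takes of the order of $N^3$ operations. Treating blocks of at most $B$ sites as independent reduces this to $NB^2$. Caragea and Smith (2007) studied this small-block method for parametric models. Chu, Wang and Zhu (2014) combined it with a local Karhunen–Loève expansion, so that the covariance function can be left unspecified. Their consistency theorem assumes comparable numbers of sites in congruent subdomains, and a mixing coefficient that decays faster than a high power of the number of subdomains. They also reported that the error from ignoring dependence between subdomains can be large.

Their semiparametric setting raises a basic question. The blocks must be chosen before the covariance function is known, and the analyst rarely controls the sites. Can blocks be chosen so that little information is lost whatever the covariance function and the sites may be?

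The available answers concern particular models or regular designs. Stein (2014) compared independent blocks with low rank approximations in Kullback–Leibler divergence, through special cases and numerical work. Eidsvik *et al.* (2014) developed pairwise block likelihoods, and Alegría (2024) compared block sizes numerically. Schäfer *et al.* (2021) obtained exponentially accurate approximations by a different method, sparse Cholesky factorization, for Green's functions of elliptic operators.

On lattices, a loss proportional to the surface area of the blocks is familiar from multidimensional Szegő theorems (Linnik, 1975) and from area laws in physics (Cramer *et al.*, 2006). A discontinuous spectrum is known to introduce a logarithmic factor (Gioev and Klich, 2006). We know of no earlier bound that is uniform over all designs and over a non-parametric class of covariance functions.

In this paper we prove such bounds, with matching lower bounds that hold for blocks of every shape. The answer is governed by the spectrum rather than by a mixing rate. Long memory is harmless: in the plane, a loss of order $B^{-1/2}$ per site holds for the Cauchy family just as for the Matérn family. In contrast, there are smooth isotropic covariance functions for which, at the least favourable designs, blocks of any fixed size do no better than ignoring all dependence.

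Section 2 describes the model and Section 3 constructs the blocks. Examples are given in Section 4 and the theorems in Section 5. The proofs are in Appendices A–E.

## 2. Random-field model

### 2.1. Small-block likelihood

Consider
$$y(s)=x(s)^{\mathrm T}\beta+Z(s)+\varepsilon(s),\qquad s\in S,\tag{1}$$
where $S\subset\mathbb R^d$ consists of $N$ distinct sites. The field $Z$ is centred, stationary and Gaussian on $\mathbb R^d$, with continuous covariance function $\gamma$. The errors $\varepsilon(s)$ are independent $N(0,\sigma^2)$ variables, independent of $Z$.

Let $\Sigma$ be the covariance matrix of $y$. For a partition $\Pi=\{S_1,\dots,S_K\}$ of $S$, let $\Sigma_\Pi$ be its block diagonal part. The *information loss* is
$$L(\Pi)=\tfrac12\{\log|\Sigma_\Pi|-\log|\Sigma|\}=\tfrac12\sum_i(\mu_i-1-\log\mu_i),\tag{2}$$
where the $\mu_i$ are the eigenvalues of $\Sigma_\Pi^{-1}\Sigma$, which sum to $N$. This is the expected difference between the full and small-block log-likelihoods. It is also the smallest Kullback–Leibler divergence from the true law to any law with independent blocks.

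The worst-case loss per site is
$$\mathcal R(\gamma,B)=\sup_S\min_\Pi L(\Pi)/N,$$
where the minimum is over all partitions into sets of at most $B$ sites.

### 2.2. Classes of covariance functions

For $m\ge d$, let $\Phi_m$ be the class of restrictions to $\mathbb R^d$ of continuous isotropic covariance functions on $\mathbb R^m$. These classes decrease with $m$, and $\Phi_\infty$ is their intersection. By Schoenberg (1938), the members of $\Phi_m$ are
$$\gamma(h)=\int_{[0,\infty)}\Omega_m(t|h|)\,\pi(dt),\tag{3}$$
where $\pi$ is a finite measure and $\Omega_m(|\cdot|)$ is the characteristic function of the uniform law on the unit sphere of $\mathbb R^m$. As $r\to\infty$,
$$\Omega_m(r)=c_m r^{-(m-1)/2}\{\cos(r-\varphi_m)+O(1/r)\},\tag{4}$$
with constants $c_m>0$ and $\varphi_m$. For $m>d$ and $t>0$, the spectral density of $\Omega_m(t|\cdot|)$ on $\mathbb R^d$ is $f_t(|\omega|)$, where
$$f_t(r)=c_{m,d}\,t^{-d}(1-r^2/t^2)^{(m-d-2)/2}\,1\{|r|<t\}.\tag{5}$$

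## 3. Construction of the blocks

If $N\le B$, use a single block, which loses nothing. Assume henceforth that $N>B$.

### 3.1. Leaves

Let $\rho(s)$ be the least radius of a closed ball about $s$, in the maximum norm, that contains more than $B$ sites. The function $\rho$ is positive and 1-Lipschitz in that norm. Put $j(s)=\lfloor\log_2\rho(s)\rfloor$ and $j^*=\max_s j(s)$.

Translate the system of half-open dyadic cubes by a vector that is uniform on $[0,2^{j^*})^d$. Such random shifts are familiar from Arora (1998). Call a cube *admissible* if it contains a site and its side is at most $\rho(s)$ for every site $s$ in it. The maximal admissible cubes are the *leaves*. They are disjoint, they cover $S$, and each holds at most $B$ sites.

Let $V(s)$ be the leaf containing $s$, with side $l$. Its parent contains a site $s'$ with $\rho(s')<2l$. Hence $l\le\rho(s)<4l$, and
$$\text{the side of }V(s)\text{ is }2^{j(s)}\text{ or }2^{j(s)-1}.\tag{6}$$

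### 3.2. Merging the leaves

Visit the sites in increasing order of $\rho$. Keep a site as a *centre* if its ball of radius $\rho$ is disjoint from the balls kept earlier. There are fewer than $N/B$ centres, and each site $s$ has a centre $z(s)$ with $|s-z(s)|_\infty\le2\rho(s)$.

Assign each leaf to the centre of one of its sites. Merge groups of leaves with the same centre for as long as two groups together hold at most $B$ sites. Call the resulting partition $\Pi_B$. At most one block per centre has $B/2$ sites or fewer, so there are at most $3N/B$ blocks.

Call a set $T$ of at most $B$ sites a *star* if there is a point $z$ with $|s-z|_\infty\le9\rho(s)$ for all $s\in T$. Every block of $\Pi_B$ is a star. The $j$th *layer* of a star,
$$T_j=\{s\in T:j(s)=j\},$$
lies in a cube of side $36\times2^j$. By (6), it meets a number of leaves that is bounded in terms of $d$.

## 4. Examples

*Covariance functions.* The class $\Phi_\infty$ contains the Matérn and powered exponential families. It also contains the Cauchy family, whose correlations can decay as an arbitrarily small power of distance. By (5), $\Phi_{d+2}$ consists of the isotropic covariance functions with a non-increasing spectral density, plus non-negative constants. The sinusoidal model $\sin(r)/r$, used in the simulations of Chu *et al.* (2014), is $\Omega_3$. Theorem 1 shows that small blocks approximate it uniformly well in one or two dimensions, but not in three.

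*Congruent subdomains.* Take the sites $4^{-i}(1,0,\dots,0)$, $i=1,\dots,N$, and $\gamma\equiv A\sigma^2$. A grid of congruent axis-parallel cubes, each holding at most $B$ sites, isolates all but $2B+1$ of them. Since $|\Sigma|=\sigma^{2N}(1+AN)$, the loss per site tends to $\frac12\log(1+A)$ as $N\to\infty$. Thus the blocks must adapt to the sites.

## 5. Theoretical results

We use the following conditions. Expectations refer to the random shift in $\Pi_B$.

*Assumption 1.* Model (1) holds with $\sigma^2>0$ and $\gamma(0)\le A\sigma^2$.

*Assumption 2.* The dimension satisfies $d\ge2$, and $\gamma\in\Phi_m$ for some $m\in\{d+1,d+2,\dots,\infty\}$.

**Theorem 1.** Let assumption 1 hold and let $d\ge1$.

(a) If $\gamma$ has a spectral density, then $\sup_S E\{L(\Pi_B)\}/N\to0$ as $B\to\infty$.

(b) If $\gamma(h)\to0$ as $|h|\to\infty$, and the singular part of its spectral measure has mass $v$, then for every $B$
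$$\mathcal R(\gamma,B)\ge\frac12\log\frac{\sigma^2+\gamma(0)}{\sigma^2+\gamma(0)-v}.$$

Thus, when correlations vanish at infinity, $\mathcal R(\gamma,B)\to0$ if and only if a spectral density exists. To give rates, define
$$\psi_m(u)=\begin{cases}u^{1-1/(2d)},&m=d+1,\\ u^{1-1/d}\log(2+u),&m=d+2,\\ u^{1-1/d},&m\ge d+3.\end{cases}$$

**Theorem 2.** Let assumptions 1 and 2 hold and let $AB\ge1$. For every finite set of sites,
$$\frac{E\{L(\Pi_B)\}}N\le C_d\,\frac{\psi_m(AB)}B,$$
where $C_d$ depends only on $d$.

The partition uses no knowledge of $\gamma$, $\sigma^2$, $A$ or $m$. The bound does not involve the range or smoothness of the field, or the spacing or extent of the sites.

**Theorem 3.** Let $d\ge2$ and $A>0$.

(a) There is $c=c(d,A)>0$ with the following property. For each $m>d$ and $B\ge1$, some $\gamma\in\Phi_m$ with $\gamma(0)=A\sigma^2$ has $\mathcal R(\gamma,B)\ge c\,\psi_m(B)/B$. For $m\ge d+3$, one may take $\gamma(h)=A\sigma^2\exp(-|h|)$.

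(b) For every $B$, the maximum of $\mathcal R(\gamma,B)$ over $\gamma\in\Phi_d$ with $\gamma(0)\le A\sigma^2$ equals $\frac12\log(1+A)$.

For fixed $A$, therefore, even blocks chosen with knowledge of $\gamma$ cannot improve the worst-case order achieved by $\Pi_B$. The next result transfers the upper bounds to prediction and regression.

**Proposition 1.** Let assumption 1 hold, let $\Pi$ be any partition and put $\delta=4(1+A)L(\Pi)/N$.

(a) Let $v_s$ and $v_s^\Pi$ be the simple kriging variances of $y(s)$ given all other observations and given the other observations in its block. Then $N^{-1}\sum_s v_s^\Pi/v_s\le1+\delta$.

(b) Suppose that the $x(s)$ are independent and identically distributed with mean 0 and non-singular covariance matrix, independently of $Z$ and $\varepsilon$. Then the Godambe information of the small-block score for $\beta$ is at least $1-\delta$ times the full Fisher information.

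These results measure the cost of the independence approximation with the true covariance function used within blocks. They do not address the further error from estimating $\gamma$. We do not claim that the dependence on $A$ in theorem 2 is sharp.

## Appendix A: Decoupling the blocks

Take $\sigma^2=1$ and $\beta=0$. In Appendices A–C, the constants in $\lesssim$ depend only on $d$ and on fixed exponents.

For a random vector $e$, put $\Psi(e)=\log|I+\operatorname{cov}(e)|$. We use three standard facts.

* $\Psi$ increases with the covariance matrix and when co-ordinates are added. By Fischer's inequality, it is subadditive over a partition of the co-ordinates.
* $\Psi$ is subadditive over sums of independent vectors. In general, $\Psi(e+e')\le2\Psi(e)+2\Psi(e')$.
* If $e=GW$ for a white noise $W$, then $\Psi(e)\le(2/p)\|G\|_p^p$ for $0<p\le2$. Here $\|G\|_p^p$ is the sum of the $p$th powers of the singular values. It is subadditive in $G$ when $p\le1$ (McCarthy, 1967).

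**Lemma 1.** Let $X_0,\dots,X_K$ be countable families of centred, jointly Gaussian variables, independent of $\varepsilon$, whose closed span contains every $Z(s)$. Let $\mathcal D(X)$ be the divergence of their joint law from the product of their marginal laws. If $Z(s)-e(s)$ lies in the closed span of $X_k$ whenever $s\in S_k$, then
$$L(\Pi)\le\mathcal D(X)+\tfrac12\sum_k\Psi(e|_{S_k}).$$

*Proof.* Let $y_k$ be the data in block $k$, with $y_0$ empty. By data processing, $L(\Pi)$ is at most the divergence of the joint law of the pairs $(y_k,X_k)$ from the product of their laws. The $y_k$ are independent given $X$, with identity covariance matrices. By the chain rule, this divergence equals
$$\mathcal D(X)+\tfrac12\sum_k\log|I+\operatorname{cov}(Z|_{S_k}\mid X_k)|.$$
The conditional covariance matrix is at most $\operatorname{cov}(e|_{S_k})$. ∎

We shall give each block the white noise on its own leaves. Localizing a white noise representation is a common device in the study of Gaussian fields; see Muirhead and Vanneuville (2020). Our singular value estimates follow the cube-by-cube method of Birman and Solomyak (1977); see also Sobolev (2014).

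**Lemma 2.** Let $n$ sites lie in a cube of side $O(l)$, and let $\nu$ be a measure of mass $|\nu|$ on a cube of side $O(1/l)$. For $0<p\le1$, the operator $H:L^2(\nu)\to\mathbb C^n$ with kernel $\exp(i\omega\cdot s)$ satisfies $\|H\|_p\lesssim(n|\nu|)^{1/2}$.

If $|\omega|\le1/l$ on the support of $\nu$, and the sites are within $O(\eta l)$ of $z$ with $\eta\le1$, then the kernel $\exp(i\omega\cdot s)-\exp(i\omega\cdot z)$ satisfies this bound with an extra factor $\eta$.

*Proof.* Up to unimodular factors in each variable, the first kernel is $\exp\{i(\omega-\omega_0)\cdot(s-s_0)\}$, where $\omega_0$ and $s_0$ are the centres of the cubes. Its Taylor term with multi-index $k$ has rank at most 1 and norm at most $C^{|k|}(n|\nu|)^{1/2}/k!$. Sum the $p$th powers.

For the second kernel take $\omega_0=0$ and $s_0=z$. The constant term cancels, and every other term gains a factor $\eta$. ∎

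## Appendix B: Proof of theorem 1

(a) Write $Z(s)=\int g(s-u)W(du)$, where $g\in L^2$ is the Fourier transform of the square root of the spectral density. Let $X_k$ be the noise on the leaves of block $k$, and let $X_0$ be the remaining noise. Then $\mathcal D(X)=0$. Fix $\eta>0$.

For sites with $\rho(s)>\Lambda$, take
$$e(s)=\int_{u\notin V(s)}g(s-u)W(du).$$
A uniformly shifted grid of mesh $l$ separates $s$ from $s-u$ with probability at most $|u|_1/l$. By (6), the expected variance of $e(s)$ is $\lesssim\int g(u)^2\min(1,|u|/\Lambda)\,du$. Choose $\Lambda$ so that this integral is below $\eta$.

For the other sites take $e(s)=Z(s)$. Within a block, these sites lie in a cube of side $18\Lambda$. By Mercer's theorem and stationarity, there is $J$ such that the Karhunen–Loève expansion on any such cube has residual variance at most $\eta$, uniformly, after $J$ terms. Their contribution to $\Psi$ is therefore at most $J\log(1+AB)+\eta|S_k|$.

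Lemma 1 now gives
$$E\{L(\Pi_B)\}/N\lesssim\eta+J\log(1+AB)/B,$$
with $J$ independent of $S$ and $B$. Let $B\to\infty$ and then $\eta\to0$.

(b) Take $S=l\{1,\dots,n\}^d$. We use Szegő's formula for ordered groups (Helson and Lowdenslager, 1958; Rudin, 1962, chapter 8). It states that the prediction variance of a stationary lattice field from its lexicographic past is the geometric mean of the density of the absolutely continuous part of its spectrum, relative to normalized Haar measure.

Aliasing preserves singularity. By Jensen's inequality, this variance for $y$ is thus at most $1+\gamma(0)-v$. Writing $|\Sigma|$ as a product of successive conditional variances gives
$$\limsup_{n\to\infty}N^{-1}\log|\Sigma|\le\log\{1+\gamma(0)-v\}.$$
For any partition into sets of at most $B$ sites, all eigenvalues of $\Sigma_\Pi$ are at least $1+\gamma(0)-B\sup_{|h|\ge l}|\gamma(h)|$. Let $n\to\infty$ and then $l\to\infty$. ∎

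## Appendix C: Proof of theorem 2

Since the classes are nested, assume that $m\in\{d+1,d+2,d+3\}$.

### C.1. Octaves and the coarse residual

Split $\pi$ in (3) into its atom at 0 and its restrictions to $(2^{-\ell-1},2^{-\ell}]$, $\ell\in\mathbb Z$. This writes $Z=Z_\infty+\sum_\ell Z_\ell$ as a sum of independent fields, with variances $a_\infty$ and $a_\ell$ summing to at most $A$. The field $Z_\infty$ is constant in space.

We apply lemma 1 with $e=e^{\rm c}+e^{\rm f}$, where
$$e^{\rm c}(s)=Z_\infty+\sum_{\ell>j(s)}Z_\ell(s),\qquad e^{\rm f}(s)=\sum_{\ell\le j(s)}e_\ell(s).$$
The residuals $e_\ell$ are defined in Appendix C.3.

Let $T$ be a block, and hence a star about some $z$. First replace each $Z_\ell(s)$ in $e^{\rm c}(s)$ by $Z_\ell(z)$. The resulting vector is distributed as a Brownian motion at the times $a_\infty+\sum_{\ell>j(s)}a_\ell\in[0,A]$. By the Karhunen–Loève expansion of Brownian motion on $[0,A]$, its value of $\Psi$ is at most
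$$\sum_{k\ge1}\log(1+CAB/k^2)\lesssim(AB)^{1/2}.$$

The differences $Z_\ell(s)-Z_\ell(z)$ are independent across $\ell$. Split them over layers and apply lemma 2 with $p=1$. They contribute
$$\lesssim\sum_{j<\ell}2^{j-\ell}(a_\ell|T_j|)^{1/2}\lesssim(AB)^{1/2},$$
by the Cauchy–Schwarz inequality. Because $d\ge2$ and $AB\ge1$, it follows that
$$\sum_k\Psi(e^{\rm c}|_{S_k})\lesssim(N/B)\,\psi_m(AB).\tag{7}$$

### C.2. Estimates for one octave

For an even function $q$ on $\mathbb R$, let $g_q$ be the unitary Fourier transform of $q(|\omega|)$ on $\mathbb R^d$. Consider $n$ sites in a cube of side $O(\kappa)$ and a uniformly shifted grid of mesh $\kappa\ge\frac12$. Define $G_q:L^2(\mathbb R^d)\to\mathbb R^n$ by the kernel
$$g_q(s-u)\,1\{s\text{ and }u\text{ lie in different grid cubes}\}.$$

Fix an even Schwartz function $\phi$ on $\mathbb R$, with integral 1 and Fourier transform supported in $[-1,1]$. For $R\ge1$ put $q^R=q*\{R\phi(R\,\cdot)\}$. Put $q_1=q^1$ and $q_R=q^R-q^{R/2}$ for $R=2,4,\dots$.

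The kernels $g_{q^R}$ and $g_{q_R}$ vanish outside $|u|\le R$. Indeed, their symbols are superpositions of $\cos(\tau|\omega|)$ with $|\tau|\le R$, and the wave equation has unit propagation speed.

Assume now that $q$ is supported in $[-1,1]$, with $\|q\|_2\lesssim1$. Then $|q^R(r)|\lesssim(R|r|)^{-k}$ for $|r|\ge2$ and each fixed $k$. Write $\Delta_hq=q(\cdot+h)-q$. If $\|\Delta_hq\|_2^2\lesssim|h|^b$, then Minkowski's inequality gives
$$\int_{|u|>R}g_q^2\le\|g_{q-q^R}\|_2^2\lesssim R^{-b}.\tag{8}$$
Consequently,
$$\frac{E\|G_q\|_2^2}{n}\lesssim\int g_q(u)^2\min(1,|u|/\kappa)\,du\lesssim
\begin{cases}\kappa^{-1/2},&b=\frac12,\\ \kappa^{-1}\log(2+\kappa),&b=1,\\ \kappa^{-1},&b=\frac54.\end{cases}\tag{9}$$

This estimate suffices where sites are sparse. For dense sites, put
$$b_{R,i}=\sup_{i\le Rr\le i+1}|q_R(r)|,\qquad \mathcal N_p(R)=\sum_{i\ge0}(1+i/R)^{d-1}b_{R,i}^p.$$

**Lemma 3.** For $0<p\le1$,
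$$E\|G_{q_R}\|_p^p\lesssim\kappa^{d-1}(n/\kappa^d)^{p/2}\,\mathcal N_p(R)\,\min(1,\kappa/R)^{p/2}.$$
If $\|\Delta_h^2q\|_1\lesssim|h|^\lambda$, then $\mathcal N_p(R)\lesssim R^{1-\lambda p}$.

*Proof.* Put $l=\min(R,\kappa)$. Cover the sites by $O\{(\kappa/l)^d\}$ fixed disjoint cubes $Q$ of side $l$, holding $n_Q$ sites. The rows indexed by $Q$ vanish unless $Q$ is within distance $R$ of a grid face. This event has probability $\lesssim l/\kappa$.

The cube $Q$ meets at most $2^d$ grid cubes. On each, the rows are those of the full convolution operator composed with a projection. Use Plancherel's theorem, split frequency space into cubes $P$ of side $1/l$, and apply lemma 2. The rows in $Q$ then contribute
$$\lesssim n_Q^{p/2}\sum_P\Big\{\int_Pq_R(|\omega|)^2d\omega\Big\}^{p/2}.$$

The shell $i\le R|\omega|\le i+1$ meets $\lesssim l^{d-1}(1+i/R)^{d-1}$ of the cubes $P$, each in volume $\lesssim l^{1-d}/R$. Hence the sum over $P$ is $\lesssim l^{d-1}(l^{1-d}/R)^{p/2}\mathcal N_p(R)$. By concavity,
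$$\sum_Qn_Q^{p/2}\lesssim(\kappa/l)^d(nl^d/\kappa^d)^{p/2}.$$
Multiplying these two bounds by the probability $l/\kappa$ proves the first assertion.

For $R\ge2$, the convolution kernel defining $q_R$ is even with integral 0. Thus $q_R$ is an integral of second differences, and $\|q_R\|_1\lesssim R^{-\lambda}$. This also holds for $R=1$. Bernstein's inequality gives
$$\sum_ib_{R,i}\le R\|q_R\|_1+\|q_R'\|_1\lesssim R^{1-\lambda}.$$
Apply Hölder's inequality for $i<2R$ and rapid decay for $i\ge2R$. ∎

### C.3. The fine residual

Group the sites according to $z(s)$, and cut each group into sets of $B$ sites and a remainder. This gives a *non-random* partition of $S$ into at most $2N/B$ stars $T$. For $\ell\le j$, put
$$\zeta=\zeta_{T,j,\ell}=a_\ell|T_j|\,2^{-d(j-\ell)}.$$

**Lemma 4.** The families $X_k$ and residuals $e_\ell$ can be chosen to satisfy the conditions of lemma 1 and
$$E\Big\{\mathcal D(X)+\sum_k\Psi(e^{\rm f}|_{S_k})\Big\}\lesssim\sum_T\sum_{\ell\le j}\psi_m(2^{d(j-\ell)})\min(\zeta,\zeta^\theta),\tag{10}$$
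where $\theta=\frac23,\frac14,\frac9{20}$ for $m=d+1,d+2,d+3$ respectively.

*Proof.* When treating octave $\ell$, take $2^\ell$ as the unit of length. The spectral density of $Z_\ell$ is then $a_\ell f(|\omega|)$, where $f=\int f_t\,\pi_\ell(dt)$ and $\pi_\ell$ is a probability measure on $(\frac12,1]$. Put $q=f^{1/2}$. Then $Z_\ell=a_\ell^{1/2}g_q*W_\ell$, with independent white noises $W_\ell$.

For $m\ne d+2$, let $X_k$ consist of all these noises restricted to the leaves of block $k$. Let $X_0$ consist of the remaining noise and $Z_\infty$, so that $\mathcal D(X)=0$. Let $e_\ell(s)$ be the part of $Z_\ell(s)$ generated by noise outside $V(s)$.

Split $\Psi$ over octaves and over the intersections of layers with leaves. Each layer meets boundedly many leaves, whose sides satisfy (6). It therefore suffices to bound $E\Psi(a_\ell^{1/2}G_qW_\ell)$ on each layer $T_j$, for the two meshes $\kappa=2^{j-\ell}$ and $2^{j-\ell-1}$. Write $n=|T_j|$, so that $a_\ell n/\kappa^d$ is comparable with $\zeta$.

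*Case $m=d+3$.* By (5), $f$ is bounded, unimodal and $\frac12$-Hölder, and $\|\Delta_hf'\|_1\lesssim|h|^{1/2}$. Hence $q$ is $\frac14$-Hölder with bounded variation, and $\|\Delta_hq\|_2^2\lesssim|h|^{5/4}$. Inequality (9) gives the bound $\kappa^{d-1}\zeta$.

For $0<\tau\le1$, the function $q-(f+\tau)^{1/2}$ has total variation at most $2\tau^{1/2}$. The derivative of $(f+\tau)^{1/2}$ has $L^1$ modulus of continuity $\lesssim|h|^{1/2}\tau^{-3/2}$. Taking $\tau=|h|^{1/4}$ gives $\|\Delta_h^2q\|_1\lesssim|h|^{9/8}$ for $|h|\le1$. The same bound is trivial for $|h|>1$.

With $p=9/10$, lemma 3 gives $\mathcal N_p(R)\lesssim R^{-1/80}$. Summing over dyadic $R$ gives the bound $\kappa^{d-1}\zeta^{9/20}$.

*Case $m=d+1$.* Now $\|\Delta_hf_t\|_1\lesssim|h|^{1/2}$. Since $|\Delta_hq|^2\le|\Delta_hf|$, inequalities (8) and (9) hold with $b=\frac12$. This gives the bound $\kappa^{d-1/2}\zeta$.

If $\Delta_hf_t(r)\ne0$, one of $r$ and $r+h$ lies in $(-t,t)$. At that point $f\gtrsim\pi_\ell([t,1])$. Therefore
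$$\|\Delta_hq\|_1\lesssim\int\frac{\|\Delta_hf_t\|_1}{\pi_\ell([t,1])^{1/2}}\,\pi_\ell(dt)\lesssim|h|^{1/2},$$
because $\int\pi_\ell([t,1])^{-1/2}\pi_\ell(dt)\le2$. Thus $\mathcal N_1(R)\lesssim R^{1/2}$.

For $\zeta\ge1$, choose a dyadic $R_0\ge1$ comparable with $\kappa\zeta$. Lemma 3 and inequality (8) give
$$a_\ell^{1/2}E\|G_{q^{R_0}}\|_1\lesssim\kappa^{d-1/2}\zeta^{1/2}\log(2\zeta),$$
$$a_\ell\|G_{q-q^{R_0}}\|_2^2\lesssim a_\ell nR_0^{-1/2}\lesssim\kappa^{d-1/2}\zeta^{1/2}.$$
Together these give the bound $\kappa^{d-1/2}\zeta^{2/3}$.

*Case $m=d+2$.* Here $q$ is bounded and non-increasing in $|r|$, but may have many jumps. We absorb the small jumps by allowing the $X_k$ to be dependent.

For $i\ge1$, put $c_i=(2/3)^i\sup q$, and let $\chi_i$ be the indicator of $\{c_i<q\le3c_i/2\}$. This set is an interval in $|r|$. Put $w_i=q/c_i$ on it and $w_i=1$ elsewhere. Represent $Z_\ell$ as the sum of independent fields
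$$a_\ell^{1/2}c_i\,g_{w_i\chi_i}*W_{\ell,i}.$$

The functions $\chi_i$, $w_i\chi_i$ and $w_i-1$ are supported in $[-1,1]$ and have uniformly bounded variation. They therefore satisfy (9) with $b=1$. Moreover, $(\chi_i)_R$ is bounded and decays rapidly, on the scale $1/R$, away from the at most four jumps of $\chi_i$. Hence $\mathcal N_{1/2}(R)\lesssim1$ for $\chi_i$, and lemma 3 yields
$$E\|G_{\chi_i}\|_{1/2}^{1/2}\lesssim\kappa^{d-1}\log(2+\kappa)\,(n/\kappa^d)^{1/4}.\tag{11}$$

Fix $(\ell,i)$. Call a layer $T_j$ with $j\ge\ell$ *dense* if $c_i^2\zeta>1$, and *mark* every leaf that contains a site of a dense layer. Let $O$ be the union of the marked leaves. Let $M$ be the Fourier multiplier with symbol $w_i(|\omega|)$, and put
$$U=I+1_O(M-I).$$
In defining the $X_k$, distribute $UW_{\ell,i}$ over the leaves and their complement, in place of $W_{\ell,i}$. Since $\|U-I\|\le\frac12$, the operator $U$ is invertible and the span condition of lemma 1 still holds.

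Let $U_0$ be the block diagonal part of $U$ with respect to the leaves and their complement. Then $U_0W_{\ell,i}$ is independent across these sets, and $\|U_0-I\|\le\frac12$. The contribution of $(\ell,i)$ to $\mathcal D(X)$ is at most the divergence of the law of $UW_{\ell,i}$ from that of $U_0W_{\ell,i}$.

The singular values of $U_0^{-1}U$ lie in $[\frac13,3]$. By the formula for Gaussian divergence, this contribution is
$$\lesssim\|U-U_0\|_2^2=\sum_{V\text{ marked}}\|1_V(M-I)1_{V^c}\|_2^2.$$
By the integral bound in (9), a leaf of side $\kappa$ contributes $\lesssim\kappa^{d-1}\log(2+\kappa)$. Each dense layer marks boundedly many leaves.

After subtracting the part determined by the variables on the site's own leaf, the residual is
$$a_\ell^{1/2}c_iG_{\chi_i}MW_{\ell,i}\ \text{ on marked leaves},\qquad a_\ell^{1/2}c_iG_{w_i\chi_i}W_{\ell,i}\ \text{ on the others}.$$
On a dense layer all leaves are marked, so (11) applies, because $\|M\|\le\frac32$. On any other layer, apply (9) to both types of residual. Including its share of $\mathcal D(X)$, a layer therefore costs
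$$\lesssim\kappa^{d-1}\log(2+\kappa)\min\{c_i^2\zeta,(c_i^2\zeta)^{1/4}\}.$$
The divergence $\mathcal D(X)$ is additive over the independent components $(\ell,i)$, and the $c_i$ decrease geometrically. Summation proves (10). ∎

### C.4. Summation over scales

Fix a star $T$. Let $\alpha$ be the power of $u$ in $\psi_m(u)$. In all three cases, $\frac12\le\alpha<1$ and $\theta<\alpha$. Define
$$\tilde a_\ell=\sum_{\ell'}2^{-|\ell-\ell'|}a_{\ell'},\qquad\tilde n_j=\sum_{j'}2^{-|j-j'|}|T_{j'}|,\qquad\tilde\zeta_{j\ell}=\tilde a_\ell\tilde n_j2^{-d(j-\ell)}.$$
The first two sequences sum to at most $3A$ and $3B$. We may assume that they are positive.

Since $\zeta\le\tilde\zeta_{j\ell}$, there is a fixed $\eta>0$ such that each term in (10) is
$$\lesssim\frac{\psi_m(AB)}{(AB)^\alpha}\,(\tilde a_\ell\tilde n_j)^\alpha\min(\tilde\zeta_{j\ell},1/\tilde\zeta_{j\ell})^\eta.$$
For $m=d+2$, this uses $\log(2+2^{d(j-\ell)})\lesssim\log(2+AB)(1+|\log\tilde\zeta_{j\ell}|)$.

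Increasing $\ell$ by 1, or decreasing $j$ by 1, multiplies $\tilde\zeta_{j\ell}$ by at least $2^{d-1}\ge2$. The matrix with entries $\min(\tilde\zeta_{j\ell},1/\tilde\zeta_{j\ell})^\eta$ therefore has bounded row and column sums. By Schur's test, and because $2\alpha\ge1$,
$$\sum_{j,\ell}(\tilde a_\ell\tilde n_j)^\alpha\min(\tilde\zeta_{j\ell},1/\tilde\zeta_{j\ell})^\eta\lesssim\Big(\sum_\ell\tilde a_\ell^{2\alpha}\sum_j\tilde n_j^{2\alpha}\Big)^{1/2}\lesssim(AB)^\alpha.$$
Each of the at most $2N/B$ stars thus contributes $\lesssim\psi_m(AB)$ to (10). Lemma 1 and inequality (7) complete the proof. ∎

## Appendix D: Proof of theorem 3

For part (b), Hadamard's inequality gives $L(\Pi)\le\frac N2\log(1+A)$ for every partition. The function $A\Omega_d(|h|)$ vanishes at infinity and has a singular spectrum. Theorem 1(b) gives equality.

For part (a), constants may also depend on $A$. Take $S=\{1,\dots,n\}^d$ with $n\to\infty$. Each covariance function below has a bounded spectral density on $\mathbb Z^d$. The eigenvalues of $\Sigma$ and $\Sigma_\Pi$ then lie in a fixed interval $[1,C]$, and (2) gives $L(\Pi)\gtrsim\|\Sigma-\Sigma_\Pi\|_2^2$.

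For $T\subset\mathbb Z^d$, put $D(h)=\#\{s\in T:s+h\notin T\}$. Since $\sum_h\gamma(h)^2<\infty$, pairs with one site outside $S$ contribute $o(N)$. It is therefore enough to prove
$$\sum_h\gamma(h)^2D(h)\gtrsim|T|\,\psi_m(B)/B\qquad\text{whenever }|T|\le B.\tag{12}$$

The function $D$ is even and subadditive, and $\sum_h\{|T|-D(h)\}=|T|^2$. Put $b=\lceil B^{1/d}\rceil$. Some $h$ with $|h|_\infty\le b$ then has $D(h)\ge|T|/2$. Splitting $h$ into at most $\lceil b/R\rceil$ steps shows that, for each integer $1\le R\le b$, there is $h_R$ with
$$|h_R|_\infty\le R,\qquad D(h_R)\ge|T|R/(4b).\tag{13}$$

*Case $m\ge d+3$.* Take $\gamma(h)=A\exp(-|h|)$ and $R=1$ in (13). This example also settles the other cases for bounded $B$, so assume below that $B$ is large.

*Case $m=d+2$.* Take $\gamma(h)=A\Omega_{d+2}(\eta|h|)$, with a small constant $\eta$. We have $D(h)+D(h+h_R)\ge D(h_R)$ for every $h$. For at least $7/8$ of the points $h$ in the box $|h|_\infty\le4dR$, the point $h+h_R$ is also in the box. Hence $D(h)\ge D(h_R)/2$ on at least $7/16$ of the box.

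For large $R$, comparison with the volumes of spherical shells shows that only a proportion $O(\eta)$ of the box satisfies $|h|\le\eta R$ or $|\cos(\eta|h|-\varphi_{d+2})|\le\eta$. Elsewhere in the box, (4) gives $\gamma(h)^2\gtrsim R^{-d-1}$.

Thus the lags with $\eta R<|h|\le4d^{3/2}R$ contribute $\gtrsim|T|/b$ to (12). There are $\gtrsim\log b$ disjoint ranges of this kind.

*Case $m=d+1$.* Put $R=C_0b$ with $C_0$ large, and $M=\lceil R^{1/2}\rceil$. Draw $t_i$ independently and uniformly from $[1+(i-1)/M,1+i/M]$, for $i=1,\dots,M$. Let $\pi$ in (3) be $A/M$ times the sum of the uniform laws on $[t_i,t_i+1/R]$. By (5), the spectral density has bounded support and is always
$$\lesssim M^{-1}\Big\{R^{1/2}+\sum_{k=1}^M(k/M)^{-1/2}\Big\}\lesssim1.$$

Let $\mathcal H=\{h\in\mathbb Z^d:R\le|h|\le2R\}$. For $h\in\mathcal H$ and $r=|h|$, equation (4) expresses $\gamma(h)/A$ as the average of the independent variables
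$$c_{d+1}(t_ir)^{-d/2}\Big\{\frac{\sin u}{u}\cos(t_ir+u-\varphi_{d+1})+O(1/R)\Big\},\qquad u=\frac r{2R}.$$
Each phase $t_ir$ is uniform on an interval of length at least $R/M$. These variables are therefore $O(R^{-d/2})$, with means $O(R^{-d/2}M/R)$ and variances $\gtrsim R^{-d}$. Hence
$$E\sum_{\mathcal H}\gamma^2\gtrsim M^{-1},\qquad E\sum_{\mathcal H}\gamma^4\lesssim R^{-d}M^{-2}.$$

Since $\sum_h\{|T|-D(h)\}^2\le B|T|^2$, the Cauchy–Schwarz inequality bounds the left-hand side of (12) below by
$$|T|\Big\{\sum_{\mathcal H}\gamma^2-\Big(B\sum_{\mathcal H}\gamma^4\Big)^{1/2}\Big\}.$$
The expression in braces does not depend on $T$. For large $C_0$, its expectation is $\gtrsim1/M\gtrsim B^{-1/(2d)}$. Some realization of the $t_i$ therefore satisfies (12) for all $T$. ∎

## Appendix E: Proof of proposition 1

Because $\Sigma_\Pi^{-2}$ is block diagonal, $\operatorname{tr}(\Sigma_\Pi^{-1}\Sigma\Sigma_\Pi^{-1})=\operatorname{tr}(\Sigma_\Pi^{-1})$. Thus
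$$\Delta:=\operatorname{tr}(\Sigma^{-1})-\operatorname{tr}(\Sigma_\Pi^{-1})=\|(\Sigma^{-1}-\Sigma_\Pi^{-1})\Sigma^{1/2}\|_2^2=\sum_i(1-\mu_i)^2|\Sigma^{-1/2}u_i|^2,$$
where the $u_i$ are orthonormal eigenvectors of $\Sigma^{1/2}\Sigma_\Pi^{-1}\Sigma^{1/2}$, with eigenvalues $\mu_i$.

Both $\Sigma$ and $\Sigma_\Pi$ dominate $I$, and $\Sigma^{-1/2}u_i=\mu_i^{-1}\Sigma_\Pi^{-1}\Sigma^{1/2}u_i$. Hence $|\Sigma^{-1/2}u_i|^2\le\min(1,1/\mu_i)$. The inequality
$$(1-\mu)^2\min(1,1/\mu)\le2(\mu-1-\log\mu)$$
now gives $\Delta\le4L(\Pi)$.

For part (a), use $\Delta=\sum_s(1/v_s-1/v_s^\Pi)$ and $v_s\le v_s^\Pi\le1+A$.

For part (b), the small-block score has both sensitivity and variance equal to $\operatorname{tr}(\Sigma_\Pi^{-1})\operatorname{cov}\{x(s)\}$, so this is its Godambe information. The Fisher information is $\operatorname{tr}(\Sigma^{-1})\operatorname{cov}\{x(s)\}$. Since $\operatorname{tr}(\Sigma^{-1})\ge N/(1+A)$, their ratio is at least $1-\delta$. ∎
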